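\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cd}{\mathcal{D}_K}
\newcommand{\cm}{\mathcal{M}_K}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\tsq}{T_{\mathrm{sqrt}}}

\title{Minimax pooling for adaptive importance sampling with diminishing returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive importance sampler produces $K$ conditionally unbiased estimates of one quantity. Owen and Zhou showed that weights proportional to $k^{1/2}$ lose at most a factor of $9/8$ to inverse variance weights when the variances are proportional to $k^{-y}$ with $0\le y\le1$. They asked how much is lost when the variances are only known to be nonincreasing, convex, and at least $1/k$ times the first, and they proposed finding minimax weights over such a set. We answer both questions as $K\to\infty$. The square root rule has worst case inefficiency asymptotic to $3K/64$. The best unbiased rule has $\sqrt{K/108}$. The best rule with bias allowed has $\sqrt{4K/(27\log K)}$, so fixed weights miss the optimal rate. Here a rule is any function of the importance weighted sample values, error is mean squared error, and only second moments are assumed. No rule with bounded inefficiency for equal variances avoids a worst case of order $K$. Without convexity, the best unbiased rule loses $K/\log^2K$ while a median of averages attains the optimal order $\sqrt K$.
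\end{abstract}

\section{Introduction}

This paper answers two questions of \cite{oz} about pooling estimates whose variances improve at an unknown pace. It then finds how much more can be gained by giving up unbiasedness.

To estimate $\mu=\int f(x)p(x)\,\mathrm{d}x$, an adaptive importance sampler runs for $K$ stages. At stage $k$ it uses the past to choose a density $q_k$, draws $n$ points $x_{ki}$ from $q_k$, and computes
$$
Y_{ki}=\frac{f(x_{ki})p(x_{ki})}{q_k(x_{ki})}
\quad\text{and}\quad
\hat\mu_k=\frac1n\sum_{i=1}^nY_{ki}.
$$
The $\hat\mu_k$ are unbiased and uncorrelated. If their variances $v_k$ were known, they could be pooled to get variance $1/\sum_kv_k^{-1}$. The inefficiency of a pooling rule is its mean squared error divided by that number.

The square root rule $\tsq$ weights $\hat\mu_k$ in proportion to $k^{1/2}$. \cite{oz} prove that its inefficiency is at most $9/8$ when $v_k\propto k^{-y}$ with $0\le y\le1$. They also introduce a set $\cd$ of variance patterns with diminishing returns: $v_k$ is nonincreasing and convex in $k$, and $v_k\ge v_1/k$. Three million random patterns with $K\le20$ gave them no inefficiency above $1.3$. They leave the worst case over $\cd$ open, and they close by asking for minimax weights over a set of this kind.

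We allow a rule to be any function of the $Y_{ki}$, and we take the worst case over all samplers with variances in the given set. There are three findings for $\cd$, all as $K\to\infty$ and uniformly in $n$:
\begin{compactenum}[\quad\bf1)]
\item the worst case for $\tsq$ is asymptotic to $3K/64$, and the minimax value among unbiased rules is asymptotic to $\sqrt{K/108}$,
\item the minimax value among all rules is asymptotic to $\sqrt{4K/(27\log K)}$, and
\item every rule whose inefficiency is bounded for equal variances has a worst case of order at least $K$.
\end{compactenum}
The second is the main result. The third shows that the linear growth for $\tsq$ is a necessary price of its $9/8$ guarantee. If convexity is dropped, then the gap between unbiased and general rules widens to $K/\log^2K$ against $\sqrt K$.

The loss from using inexact fixed weights is a classical topic; see \cite{tukey}. For adaptive importance sampling, \cite{douc} weight the stages by estimated variances and \cite{dp} weight them by the spread of the likelihood ratios. Neither paper gives a minimax bound. There are strong results on estimating a common mean with unknown variances, including \cite{dllz}, \cite{cv} and \cite{hss}. They rely on Gaussian or symmetric errors, whereas importance sampling errors can be extremely skewed. The closest parallel to our second finding is in \cite{cl}, who show in Gaussian noise that linear estimates can miss the optimal rate over a union of convex parameter sets.

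Section~\ref{sec:nota} defines the samplers, rules and variance patterns. Section~\ref{sec:linear} treats the square root rule and unbiased rules. Section~\ref{sec:median} has the main theorem, which is proved with three lemmas. Section~\ref{sec:robust} gives the tradeoff with equal variances, and Section~\ref{sec:gene} removes convexity. Section~\ref{sec:conc} discusses the scope of the results.

\section{Notation}\label{sec:nota}

A \emph{sampler} with mean $\mu$ consists of $\sigma$-fields $\cf_0\subset\dots\subset\cf_K$ and square integrable variables $Y_{ki}$. The draws $Y_{k1},\dots,Y_{kn}$ are $\cf_k$-measurable, and given $\cf_{k-1}$ they are independent and identically distributed with mean $\mu$. The field $\cf_0$ may hold a random seed. As in the power law model of \cite{oz}, $v_k=\var(\hat\mu_k)$ is an unconditional variance.

A \emph{rule} $T$ is a measurable real function of the array $(Y_{ki})$. It may use sample variances, for instance. It is \emph{unbiased} if $\e(T)=\mu$ for every sampler. The two sets of variance patterns are
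\begin{align*}
\cm&=\{v : v_1\ge\dots\ge v_K>0,\ v_k\ge v_1/k\text{ for all }k\},\\
\cd&=\{v\in\cm : v_{k-1}-2v_k+v_{k+1}\ge0\text{ for }1<k<K\}.
\end{align*}

Good rules concentrate on the latest stages, so we usually count backwards. Stage $K+1-j$ has \emph{age} $j$, estimate $X_j=\hat\mu_{K+1-j}$ and variance $u_j=v_{K+1-j}$. We write $u\in\cd$ when $v\in\cd$, and likewise for $\cm$. The inefficiency of $T$ is
$$
P(u)\,\e\bigl((T-\mu)^2\bigr),\quad\text{where}\quad P(u)=\sum_{j=1}^K\frac1{u_j}.
$$
Let $\rho(T,u)$ be its supremum over all samplers, with any mean, whose variances are a positive multiple of $u$. For a set $\mathcal V$ of patterns put $R(T,\mathcal V)=\sup_{u\in\mathcal V}\rho(T,u)$. Throughout, $L=\log K$ and $\|\cdot\|$ is the $L^2$ norm of a random variable. None of our bounds depends on $n$.

The hard patterns in $\cd$ are the hinges
$$
h^d_j=1+(j-d)_+,\qquad 1\le d\le K.
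$$
They fall linearly and are then flat for the last $d$ stages. In forward time, $v_k=\max(m+1-k,1)$ with $m=K+1-d$, so $kv_k\ge m=v_1$ and $h^d\in\cd$. Note that $P(h^d)\ge d$ and that $h^K$ is constant.

Conversely, take $u\in\cd$ with $u_1=1$. Then $u_j=1+\sum_{d<K}c_d(j-d)_+$ with $c_d\ge0$ and $\sum_dc_d(K-d)=u_K-1\le K-1$. Therefore $u$ is a convex combination of $h^K$ and the patterns
\begin{align}\label{eq:extreme}
j\mapsto1+\frac{K-1}{K-d}(j-d)_+,\qquad 1\le d<K.
\end{align}
In particular $u_j\le j$.

\section{Linear combinations}\label{sec:linear}

The rule $\sum_jw_jX_j$, with fixed weights summing to one, is unbiased and has inefficiency $P(u)\sum_jw_j^2u_j$. We start with the square root weights.

\begin{proposition}\label{prop:sqrt}
As $K\to\infty$, $R(\tsq,\cd)\sim3K/64$ and $R(\tsq,\cm)\sim9K/64$.
\end{proposition}
\begin{proof}
The inefficiency is $N/(\sum_kk^{1/2})^2$ for $N=\sum_kkv_k\sum_kv_k^{-1}$, and the denominator is asymptotic to $4K^3/9$. Scale so that $v_1=1$. Let $m$ be the first index with $v_m\le K^{-1/2}$. If there is none, then $N=O(K^{7/2})$. Otherwise $v_k\ge1/k$ gives
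$$
\sum_kv_k^{-1}\le\frac{K^2-m^2}2+O(K^{3/2}).
$$
In $\cd$, convexity gives $v_k\le(m-k)_+/(m-1)+K^{-1/2}$, so $\sum_kkv_k\le m^2/6+O(K^{3/2})$. In $\cm$ the same bound holds with $m^2/2$ in place of $m^2/6$. Since $m^2(K^2-m^2)\le K^4/4$, we get $N\le K^4/48+O(K^{7/2})$ in $\cd$ and $N\le K^4/16+O(K^{7/2})$ in $\cm$.

To attain these bounds take $m\sim K/\sqrt2$ and $v_k=1/k$ for $k\ge m$. For $k<m$ take $v_k=(m+1-k)/m$ in $\cd$ and $v_k=1$ in $\cm$.
\end{proof}

This example in $\cd$ has inefficiency $1.85$ for $K=20$ and $m=16$, where the largest value simulated by \cite{oz} was $1.263$. For $K=100$ and $m=71$ it has inefficiency $5.70$.

Better weights come from the following family. For integers $1\le a\le m$, with $m=\infty$ permitted, let
\begin{align}\label{eq:w}
w_j=\frac{\max(j,a)^{-3/2}}Z\quad\text{for $1\le j\le m$},\qquad Z=\sum_{j=1}^m\max(j,a)^{-3/2}.
\end{align}
Put $w_j=0$ for $j>m$ and $W_d=\sum_{j\le d}w_j$.

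\begin{theorem}\label{thm:unb}
As $K\to\infty$,
$$
\inf_{T\ \mathrm{unbiased}}R(T,\cd)\sim\sqrt{K/108}.
$$
The weights~\eqref{eq:w} with $a=\lceil\sqrt{3K}\rceil$ and $m=\lceil K^{3/4}\rceil$ attain this asymptotic value.
\end{theorem}

These weights spread about a third of their mass evenly over the last $\sqrt{3K}$ stages, and discount older stages by the $3/2$ power of their age. The infimum includes nonlinear unbiased rules, such as those that choose weights from held out data. The proof needs some sums and a reduction to linear rules.

\begin{proposition}\label{prop:sums}
If $a\to\infty$ and $m/a\to\infty$ in~\eqref{eq:w}, then $Z\sim3a^{-1/2}$, $\sum_jw_j^2\sim1/(6a)$ and $\sum_jjw_j^2=O(1)$. For any $a$, $m$ and $d\ge0$,
\begin{align}\label{eq:tails}
d(1-W_d)^2\le\frac4{Z^2}\quad\text{and}\quad d\sum_jw_j^2(j-d)_+\le\frac1{2Z^2}.
\end{align}
If $m=\infty$ and $d\ge a$, then also $(d+1)(1-W_d)^2\ge4/Z^2$.
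\end{proposition}
\begin{proof}
For the second part of~\eqref{eq:tails} with $d\ge1$, use
$$
\sum_{j>d}\frac{j-d}{j^3}\le\sum_{i\ge d}\,\sum_{j>i}\frac1{(j-1)j(j+1)}=\sum_{i\ge d}\frac1{2i(i+1)}=\frac1{2d}.
$$
Comparison with integrals gives $2(d+1)^{-1/2}\le\sum_{j>d}j^{-3/2}\le2d^{-1/2}$, as well as $\sum_{a<j\le m}j^{-3}\sim a^{-2}/2$ and $\sum_{j>a}j^{-2}\le1/a$. These imply the other claims.
\end{proof}

\begin{lemma}\label{lem:lin}
For every unbiased rule $T$ there are real $w_1,\dots,w_K$ summing to one such that $\rho(T,u)\ge P(u)\sum_jw_j^2u_j$ for all positive $u$.
\end{lemma}

This is a relative of the Gauss--Markov theorems without linearity discussed by \cite{hansen}, \cite{pp} and \cite{lw}. Small contaminations of a point mass also appear in \cite{pp}.

\begin{proof}
Let $e_{ji}$ be the array with a one at draw $i$ of age $j$ and zeros elsewhere. Put $g_j(x)=\sum_{i=1}^nT(xe_{ji})$. Unbiasedness gives $T(0)=0$. Let $\xi_1,\dots,\xi_K$ be finitely supported variables with a common mean $c$. Make all draws independent, with each draw of age $j$ being a copy of $\xi_j$ with probability $\epsilon$ and zero otherwise. This is a sampler with mean $\epsilon c$, and
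$$
\e(T)=\epsilon\sum_j\e(g_j(\xi_j))+O(\epsilon^2).
$$
Hence $\sum_j\e(g_j(\xi_j))=c$. Take $c=0$, with $\xi_j$ supported on $x<0<x'$ and the other variables zero. This gives $g_j(x)/x=g_j(x')/x'$, so $g_j(x)=w_jx$ for a constant $w_j$. Taking every $\xi_j=1$ gives $\sum_jw_j=1$.

Now let $\xi_j=\pm\sqrt{nu_j}$ with equal probabilities. Then $\var(X_j)=\epsilon u_j$, and by Cauchy--Schwarz
$$
\e(T^2)=\epsilon\sum_{j,i}\e\bigl(T(\xi_je_{ji})^2\bigr)+O(\epsilon^2)
\ge\frac\epsilon n\sum_j\e\bigl(g_j(\xi_j)^2\bigr)+O(\epsilon^2).
$$
The leading term is $\epsilon\sum_jw_j^2u_j$. Multiply by $P(u)/\epsilon$ and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unb}]
For $a=\lceil\sqrt{3K}\rceil$ we have $K/(6a)\sim a/18\sim\sqrt{K/108}$. For any weights write $F(d)=\sum_jw_j^2(j-d)_+$.

For the upper bound, note that $1/P(u)$ is the minimum of $\sum_jc_j^2u_j$ over $\sum_jc_j=1$, so it is concave in $u$. Thus the set of positive $u$ with $\sum_jw_j^2u_j\le R/P(u)$ is convex for each $R>0$. It is therefore enough to check $h^K$ and the patterns~\eqref{eq:extreme}. For $h^K$, or for $d\ge m$, the pattern equals one wherever $w_j>0$, and the inefficiency is at most $K\sum_jw_j^2\sim K/(6a)$. For $d<m$ we have $P(u)\le d+L$. By Proposition~\ref{prop:sums} the inefficiency is then at most
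$$
(m+L)\sum_jw_j^2+\frac{K-1}{K-m}(d+L)F(d)\le O(K^{1/4})+(1+o(1))\frac a{18}.
$$

For the lower bound let $R=R(T,\cd)$ and take $w$ from Lemma~\ref{lem:lin}. The hinges give $\sum_jw_j^2\le R/K$ and $F(d)\le R/d$ for all $d\ge1$. Expand
$$
\phi_j\equiv\max(j,a)^{3/2}=a^{3/2}+\sum_{d\ge a}\nu_d(j-d)_+,\qquad \nu_d=\phi_{d+1}-2\phi_d+\phi_{d-1}\ge0.
$$
Here $\nu_a\sim\frac32a^{1/2}$, and $\nu_d\sim\frac34d^{-1/2}$ uniformly in $d>a$. So $\sum_d\nu_d/d\sim3a^{-1/2}$. By Cauchy--Schwarz,
$$
1\le\sum_j\phi_j^{-1}\sum_j\phi_jw_j^2
\le(1+o(1))\,3a^{-1/2}\Bigl(\frac{a^{3/2}}K+3a^{-1/2}\Bigr)R.
$$
The coefficient of $R$ is asymptotic to $\sqrt{108/K}$.
\end{proof}

\section{Median rule}\label{sec:median}

Fixed weights must protect against every hinge at once. A nonlinear rule can notice how long the latest estimates have stayed on one side of the older ones. For large $K$ let
\begin{align}\label{eq:par}
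b=\Bigl\lceil\frac{\sqrt K}L\Bigr\rceil,\quad a=\Bigl\lceil\frac{\sqrt3}4L^{3/2}\Bigr\rceil,\quad m=\lceil L^2\rceil,\quad M=\Bigl\lfloor\frac K{L^6}\Bigr\rfloor,
\end{align}
and take $w_1,\dots,w_m$ from~\eqref{eq:w}. For $1\le i\le m$ let $z_i$ be the average of $X_j$ over the block $(i-1)b<j\le ib$. Older stages supply a baseline
$$
B=\frac1\Lambda\sum_{mb<j\le M}\frac{X_j}j,\quad\text{where}\quad\Lambda=\sum_{mb<j\le M}\frac1j\sim\frac L2.
$$
Let $s_i\in\{-1,0,1\}$ be the sign of $z_i-B$. Moving forward in time, we accumulate departures from the baseline and reset the total at each change of sign:
\begin{align}\label{eq:rec}
S_m=w_m(z_m-B),\qquad S_i=1\{s_i=s_{i+1}\}\bigl(S_{i+1}+w_i(z_i-B)\bigr),\quad i<m.
\end{align}
The resetting is in the spirit of the cumulative sum chart of \cite{page}. The median rule is
$$
T_*=\operatorname{median}(B,\ B+S_1,\ z_1).
$$

\begin{theorem}\label{thm:main}
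As $K\to\infty$,
$$
\inf_TR(T,\cd)\sim R(T_*,\cd)\sim r_K\equiv\sqrt{\frac{4K}{27\log K}},
$$
where the infimum is over all rules.
\end{theorem}

By Theorem~\ref{thm:unb}, unbiasedness costs a factor asymptotic to $\frac14\sqrt{\log K}$. Also, $T_*$ uses only the $\hat\mu_k$, while the lower bound covers rules that see every draw. Sample variances therefore do not even improve the leading constant, however large $n$ is.

The first lemma below gives two error bounds for $T_*$. The other two build the samplers for the lower bound.

\begin{lemma}\label{lem:two}
For any sampler,
\begin{align}\label{eq:mart}
\|T_*-\mu\|\le\Bigl(\sum_{i=1}^mw_i^2\var(z_i)\Bigr)^{1/2}+2\|B-\mu\|.
\end{align}
For $1\le t\le m$, let $\Delta_t=\max_{i\le t}|z_i-\mu|$. Put $\gamma_t=W_{t-1}$ for $t<m$ and $\gamma_m=1$. Then
\begin{align}\label{eq:path}
|T_*-\mu|\le\Delta_t+(1-\gamma_t)|B-\mu|.
\end{align}
\end{lemma}
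\begin{proof}
Put $S_{m+1}=0$. The variable $S_{i+1}$ is determined before block $i$ begins, so it is orthogonal to $z_i-\mu$. Dropping the indicator in~\eqref{eq:rec} gives
$$
\|S_i\|\le\bigl(\|S_{i+1}\|^2+w_i^2\var(z_i)\bigr)^{1/2}+w_i\|B-\mu\|.
$$
For nonnegative $x$, $y$ and $c$ we have $((x+y)^2+c)^{1/2}\le(x^2+c)^{1/2}+y$. Induction then gives $\|S_1\|\le(\sum_iw_i^2\var(z_i))^{1/2}+\|B-\mu\|$. Since $T_*$ lies between $B$ and $B+S_1$, equation~\eqref{eq:mart} follows.

The rule also lies between $B$ and $z_1$, which proves~\eqref{eq:path} when $|B-\mu|\le\Delta_t$. Otherwise we may suppose by symmetry that $B<\mu-\Delta_t$. Then $s_1=\dots=s_t=1$. Now $S_1$ is the sum of $w_i(z_i-B)$ over those $i$ with $s_1=\dots=s_{\min(i+1,m)}$. These terms are positive. They include every $i<t$, and every $i\le m$ if $t=m$. Therefore $S_1\ge\gamma_t(\mu-\Delta_t-B)\ge0$. So $T_*=\min(B+S_1,z_1)$, which is at most $\mu+\Delta_t$ and at least $\mu-\Delta_t-(1-\gamma_t)(\mu-B)$.
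\end{proof}

\begin{lemma}\label{lem:pad}
If $u$ is positive and a sampler with mean $\mu$ has $\var(X_j)\le u_j$ for all $j$, then $P(u)\,\e((T-\mu)^2)\le\rho(T,u)$.
\end{lemma}
\begin{proof}
Run the sampler, but independently with probability $\epsilon$ report $\mu\pm c_j$, with a fair random sign, in place of each draw of age $j$. The result is a sampler with variances $(1-\epsilon)\var(X_j)+\epsilon c_j^2/n$. Choose $c_j$ to make these equal to $u_j$. The new mean squared error is at least $(1-\epsilon)^{nK}$ times the old one. Let $\epsilon\to0$.
\end{proof}

The next lemma hides the mean in outcomes that may not be seen. That idea goes back to \cite{bs}, and two point laws are used this way by \cite{dllo}. Part (b) exploits adaptation, and it is what gives the sharp constant.

\begin{lemma}\label{lem:hide}
Let $|c-\mu|=1$, let $I$ be a set of ages, and let $\alpha_j>0$ for $j\in I$. Let $E$ be the event that all draws with ages in $I$ equal $c$ and all other draws equal $\mu$. Among samplers with mean $\mu$ that have $\var(X_j)=1/\alpha_j$ on $I$ and $\var(X_j)=0$ off $I$,
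\begin{compactenum}[\quad\rm(a)]
\item there is one with independent stages and $\Pr(E)\ge\exp(-\sum_{j\in I}\alpha_j)$, and
\item there is one with $\Pr(E)\ge\bigl(1+\sum_{j\in I}(e^{\alpha_j}-1)\bigr)^{-1}$.
\end{compactenum}
\end{lemma}
\begin{proof}
Let $G_\alpha$ put mass $(1+\alpha/n)^{-1}$ on $c$ and the rest on $\mu-(c-\mu)n/\alpha$. It has mean $\mu$ and variance $n/\alpha$. The chance that $n$ draws from it all equal $c$ is at least $e^{-\alpha}$. Set the draws outside $I$ to $\mu$. For (a), use $G_{\alpha_j}$ at age $j\in I$.

For (b), go through $I$ in time order. On reaching age $j$, let $\pi$ be the probability that all earlier draws in $I$ equalled $c$. If they did, use $G_{\pi\alpha_j}$. If not, set the draws to $\mu$. Then $\var(X_j)=\pi/(\pi\alpha_j)=1/\alpha_j$. The next value $\pi'$ is at least $\pi e^{-\pi\alpha_j}$, so by convexity of the exponential,
$$
\frac1{\pi'}-\frac1\pi\le\frac{e^{\pi\alpha_j}-1}\pi\le e^{\alpha_j}-1.
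$$
Sum these inequalities, starting from $\pi=1$.
\end{proof}

For the rest of the paper, $y^d$ is the array with ones in the last $d$ stages and zeros in the earlier ones, and $\psi_d=T(y^d)$. A hinge can produce $y^d$ with $\mu=1$, and equal variances can produce it with $\mu=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} The parameters~\eqref{eq:par} satisfy $ab\sim\sqrt{3KL}/4$, so
$$
\frac K{6ab}\sim\frac{8ab}{9L}\sim r_K.
$$
The rule is scale equivariant, so take $u\in\cd$ with $u_1=1$, and write $P=P(u)\le K$. From $u_j\le j$ we get $\var(B)\le1/\Lambda$. We also have $\var(z_i)\le u_{ib}/b$.

If $u_j>1$, then convexity gives $u_i\ge(u_j-1)i/j$ for $i>j$, and so $P\le j+jL/(u_j-1)$. Therefore
\begin{align}\label{eq:prof}
u_j\le1+\frac{jL}{P-j}\qquad\text{whenever $j<P$}.
\end{align}
There are three cases, and the bounds in each are uniform over samplers.

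Suppose first that $P>K/L^4$. Then~\eqref{eq:prof} gives $u_M\le1+O(1/L)$. Hence $\sum_iw_i^2\var(z_i)\le(1+o(1))/(6ab)$ and $\var(B)\le u_M/(\Lambda^2mb)=o(1/(ab))$. By~\eqref{eq:mart} the inefficiency is at most $(1+o(1))K/(6ab)$.

Next suppose that $2b\le P\le K/L^4$. Let $t=\min(m,\lfloor P/b\rfloor-1)$, so that $P-tb\ge P/(t+1)$. By~\eqref{eq:prof},
$$
P\|\Delta_t\|^2\le\frac{Pt\,u_{tb}}b\le\frac{Pt}b+t^2(t+1)L=O\Bigl(\frac{\sqrt K}L+L^7\Bigr)=o(r_K).
$$
If $t=m$, the other term in~\eqref{eq:path} vanishes. If $t<m$, then $P<(t+2)b$, and~\eqref{eq:tails} gives
$$
P(1-W_{t-1})^2\,\var(B)\le\frac b\Lambda\Bigl(\frac4{Z^2}+3\Bigr)\sim\frac{8ab}{9L}.
$$
Either way, \eqref{eq:path} bounds the inefficiency by $(1+o(1))r_K$.

Finally suppose that $P<2b$. The rule lies between $B$ and $z_1$, and both have variance at most one for large $K$. The inefficiency is at most $4b=o(r_K)$.

\smallskip
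\emph{Lower bound.} We now reset the parameters to $a=\lceil\sqrt{3KL}/4\rceil$, $m=\infty$ and $b=\lceil\sqrt K\rceil$, with $w$ given by~\eqref{eq:w}. Then $K/(6a)\sim8a/(9L)\sim r_K$ and $b=o(a)$. Fix $0<\epsilon<1$ and suppose that a rule has $R=R(T,\cd)\le(1-\epsilon)r_K$. We show that this is impossible for large $K$. All $o(1)$ terms below are uniform in $T$ and in $a\le d\le K$.

Apply Lemma~\ref{lem:hide}(b) with $\mu=1$, $c=0$, $I=\{j:d<j\le K\}$ and $\alpha_j=1/h_j^{d-b}$. Each $\alpha_j$ is at most $1/b$, and their sum is at most $\log(K/b)\le L/2$. So $y^d$ has probability at least $(2-o(1))/L$. Since $P(h^{d-b})\ge d-b$, Lemma~\ref{lem:pad} gives
$$
(1-\psi_d)^2\le(1+o(1))\frac{RL}{2d}\le(1-\epsilon+o(1))\frac{4a}{9d}.
$$
By Proposition~\ref{prop:sums}, $(1-W_d)^2\ge(1-o(1))4a/(9d)$. For large $K$, then,
\begin{align}\label{eq:forced}
\psi_d\ge W_d,\qquad a\le d\le K.
\end{align}

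We now build one sampler with equal variances that penalizes all of these values together. Let $\lambda_d=w_d-w_{d+1}$ for $d<K$ and $\lambda_K=w_K$. Then $\lambda_d\ge0$, $\lambda_d=0$ for $d<a$, and $\sum_{d=j}^K\lambda_d=w_j$. Use the seed to pick $d$ with probability $\lambda_d/w_1$. Then run the sampler of Lemma~\ref{lem:hide}(b) with $\mu=0$, $c=1$, $I=\{1,\dots,d\}$ and $\alpha_j=\delta w_j/w_1$, where $\delta=K^{-1/4}$. For every $j$,
$$
\var(X_j)=\frac{\Pr(d\ge j)}{\alpha_j}=\frac1\delta.
$$
Also $\alpha_j\le\delta\to0$, while $\sum_{j\le d}\alpha_j=\delta W_d/w_1\ge\delta a\to\infty$. The probability that $d$ is picked and $y^d$ is observed is therefore at least $(1-o(1))\lambda_d/(\delta W_d)$. Using~\eqref{eq:forced},
$$
R\ge K\delta\,\e(T^2)\ge(1-o(1))K\sum_{d=1}^K\lambda_dW_d=(1-o(1))K\sum_{j=1}^Kw_j^2.
$$
Because $K/a\to\infty$, the right side is asymptotic to $K/(6a)\sim r_K$. This contradicts $R\le(1-\epsilon)r_K$.
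\end{proof}

\section{Robustness}\label{sec:robust}

The minimax rules discard most of the stages, which is wasteful when adaptation brings no benefit. One might hope for a rule that keeps a bound like $9/8$ on the power laws and still has a worst case of $o(K)$ over $\cd$. The power law with $y=0$ already rules this out.

\begin{theorem}\label{thm:trade}
Let $1\le R_0\le K/11$. Suppose that a rule $T$ has inefficiency at most $R_0$ for every sampler with equal positive variances. Then
$$
R(T,\cd)\ge\frac K{473\,R_0\log(44R_0)}.
$$
This remains true if both the hypothesis and the conclusion are restricted to samplers with independent stages.
\end{theorem}
\begin{proof}
For a pattern $u$ and a nonempty set $I$ of ages, let $Q=\sum_{j\in I}1/u_j$. Lemma~\ref{lem:hide}(a) with $\alpha_j=1/(Qu_j)$ gives $\Pr(E)\ge1/e$ with variances at most $Qu_j$. Take $I=\{j\le d\}$ with $(\mu,c)=(0,1)$, and then $I=\{j>d\}$ with $(\mu,c)=(1,0)$. For $1\le d<K$, Lemma~\ref{lem:pad} yields
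\begin{align}\label{eq:twopt}
\psi_d^2\le\frac{e\,\rho(T,u)}{P(u)}\sum_{j\le d}\frac1{u_j}
\quad\text{and}\quad
(1-\psi_d)^2\le\frac{e\,\rho(T,u)}{P(u)}\sum_{j>d}\frac1{u_j}.
\end{align}
The construction in Lemma~\ref{lem:pad} preserves independence, so only independent stages have been used.

Let $d=\lfloor K/(4eR_0)\rfloor$. Then $d\ge1$ and $d\ge K/(8eR_0)$. The first inequality with $u=h^K$ gives $|\psi_d|\le1/2$. For $u=h^{\lceil d/2\rceil}$ we have $P(u)\ge d/2$ and $\sum_{j>d}1/u_j\le\log(2K/d)$. The second inequality then gives
$$
\rho(T,u)\ge\frac d{8e\log(2K/d)}\ge\frac K{64e^2R_0\log(16eR_0)}.
$$
Finally, $64e^2<473$ and $16e<44$.
\end{proof}

Among rules with bounded inefficiency on the power laws, the square root rule thus has the best possible order over $\cd$. Also, taking $R_0=\sqrt{K/L}$ shows that the minimax order in Theorem~\ref{thm:main} is unchanged if the stages are known to be independent.

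\section{Generalization}\label{sec:gene}

Dropping convexity admits samplers that make no progress for a while and then improve suddenly. \cite{oz} point out that the square root rule suffers in that case, and they mention discarding the early stages. The difficulty is that one does not know how many to discard.

Let $r=\lceil\log_2K\rceil$ and $m_i=\min(2^i,K)$ for $0\le i\le r$. Let $A_i$ be the plain average of the last $m_i$ estimates, and let $T_{\mathrm{med}}$ be a median of $A_0,\dots,A_r$.

\begin{theorem}\label{thm:mono}
As $K\to\infty$,
\begin{align}\label{eq:monounb}
\inf_{T\ \mathrm{unbiased}}R(T,\cm)\sim\frac K{\log^2K},
\end{align}
while
\begin{align}\label{eq:monoall}
(1-o(1))\frac{\sqrt K}{4e}\le\inf_TR(T,\cm)\le R(T_{\mathrm{med}},\cm)\le8\sqrt K+r(r+1).
\end{align}
\end{theorem}

Using the last stage alone has inefficiency at most $K$. Unbiased rules improve on that by only a logarithmic factor, while the median gains a factor of order $\sqrt K$.

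\begin{proof}
For $1\le d\le K$, the step pattern with $g^d_j=1$ for $j\le d$ and $g_j^d=K+1-d$ for $j>d$ belongs to $\cm$. It has $P(g^d)\ge d$.

For an unbiased rule, let $R=R(T,\cm)$, take $w$ from Lemma~\ref{lem:lin}, and put $H(d)=\sum_{j>d}w_j^2$. The step patterns give $H(0)\le R/K$ and $H(d)\le R/(d(K+1-d))$. For $d>K/2$ we use $H(d)\le H(\lfloor K/2\rfloor)=O(R/K^2)$ instead. Then
$$
\sum_jjw_j^2=\sum_{d=0}^{K-1}H(d)\le\frac{R(L+O(1))}K.
$$
Cauchy--Schwarz gives $1\le(L+1)\sum_jjw_j^2$, so $R\ge(1-o(1))K/L^2$.

For the matching rule take $w_j=1/(C(j+L))$, where $C\sim L$ is the normalizing constant. Then $H(d)\le1/(C^2(d+L))$. Every $u\in\cm$ with $u_1=1$ is a convex combination of patterns equal to $1$ for $j\le d$ and to $K$ for $j>d$, with $1\le d\le K$. As in Theorem~\ref{thm:unb}, it suffices to check those. They have $P(u)\le d+1$, so their inefficiency is at most
$$
(d+1)\bigl(H(0)+KH(d)\bigr)\le\frac{K+1}{C^2L}+\frac K{C^2}\sim\frac K{L^2}.
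$$
This proves~\eqref{eq:monounb}.

For an arbitrary rule take $d=\lceil\sqrt K\rceil$ in~\eqref{eq:twopt}. The constant pattern gives $\psi_d^2\le eRd/K$, and $g^d$ gives $(1-\psi_d)^2\le eR/d$. One of the left sides is at least $1/4$, which proves the lower bound in~\eqref{eq:monoall}.

For the upper bound let $p_i=m_i/u_{m_i}$. Monotonicity of $u$ gives
$$
\var(A_i)\le\frac1{p_i},\qquad P(u)\le\sum_{i=0}^rp_i,\qquad p_{i+1}\le2p_i\quad(i<r).
$$
Moreover $p_0\le p_r$, because $u_K\le Ku_1$. So if the indices are placed on a circle, every $p_i$ is at most twice its predecessor. Sort the values as $p_{(0)}\ge\dots\ge p_{(r)}$. For $\ell<r$, one of the $\ell+1$ largest has a predecessor outside that group. Hence $p_{(\ell)}\le2p_{(\ell+1)}$, and it follows that $P(u)/p_{(\ell)}\le2^{\ell+1}+r$ for every $\ell$.

Let $h=\lceil r/2\rceil$. The averages corresponding to $p_{(0)},\dots,p_{(h)}$ are a strict majority, so any median lies within their range. Its squared error is at most the sum of theirs. The inefficiency is therefore at most
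$$
\sum_{\ell=0}^h(2^{\ell+1}+r)\le2^{h+2}+r(r+1)\le8\sqrt K+r(r+1),
$$
where we used $2^{2h}\le2^{r+1}\le4K$.
\end{proof}

\section{Conclusions}\label{sec:conc}

A bounded loss such as $9/8$ does not extend from power laws to all patterns with diminishing returns, for the square root rule or for any other function of the weighted values. The smallest achievable loss is asymptotic to $\sqrt{4K/(27\log K)}$, and attaining that order requires bias.

The finitely supported laws in our lower bounds can all arise in importance sampling. After a change of location and scale, such a law has values $y_i>0$ with probabilities $\pi_i$ and mean $\mu<1$. Let $p$ be uniform on $[0,1]$ and let $f$ be the indicator of $[0,\mu]$. Split $[0,\mu]$ into intervals of lengths $\pi_iy_i$ and set $q=1/y_i$ on the $i$th one. Then $fp/q$ has the given law under $q$.

These are worst case results for large $K$. The expression in Theorem~\ref{thm:main} falls below the one in Theorem~\ref{thm:unb} only when $\log K>16$, and $T_*$ is designed to attain a limit, not for use at moderate $K$. The lower bounds need not hold under further moment or symmetry assumptions. Nor do they cover methods that use more than the weighted values, such as the likelihood ratio weights of \cite{dp} or the reevaluation of proposal densities in \cite{amis}. The sharp constant in~\eqref{eq:monoall} is not determined here, and neither is the counterpart of the constant in Theorem~\ref{thm:main} for independent stages.

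\end{document}
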